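\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\RN}{\mathcal R}
\newcommand{\X}{\overline X}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ddb}{i\partial\bar\partial}
\newcommand{\FS}{\omega_{\mathrm{FS}}}

\begin{document}

\title[Thin holomorphic neural networks]{Thin holomorphic neural networks:\\ {\small A symmetry obstruction to approximation at width $d$}}
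\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 41A30, 32E30, 32Q20, 14J70}
\keywords{Holomorphic neural network, minimal width, polynomial activation function, deep residual network, holomorphic form, K\"ahler--Einstein metric}

\begin{abstract}
We determine how wide a deep complex network must be in order to approximate every polynomial in $d$ variables, for a class of holomorphic activation functions which includes all non-linear monomials, $\exp$, $\sin$, $\cos$ and the Gaussian. The answer is $d+1$ in every dimension. The obstruction at width $d$ is geometric: a nonsingular polynomial of degree at least $d+2$ in $d\geq2$ variables can be approximated only if its projective zero set has a non-trivial symmetry. No bound on depth or weights is assumed. In two variables, we also show that components of compositions of polynomial maps of bounded degree are not dense. The proofs use Hodge theory and K\"ahler--Einstein metrics to follow a level set through the layers of a network.
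\end{abstract}

\maketitle

\section{Introduction}

A complex neural network with an entire activation function $\sigma$ represents an entire function. At best, such networks approximate on a bounded set whatever polynomials approximate. Park and Wojtowytsch \cite{PW} showed that deep networks of bounded width reach this benchmark. Their residual networks on $\C^d$ have state dimension $d+1$ if $\sigma$ is not a polynomial, and $d+2$ if $\sigma$ is a non-affine polynomial. For the need to exceed the input dimension, they point to a theorem of Johnson \cite{Johnson}.

Johnson's theorem concerns real networks whose activation is a limit of injective functions. It shows that at width $d$ they cannot produce a bounded component of a level set. Neither ingredient is available over $\C$. An injective entire function is affine, and for $d\geq 2$ no level set of an entire function has a bounded component in the first place. This leaves a basic question: \emph{do holomorphic networks need the extra neuron?}

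We fix some notation. Let $\F_{\sigma,w}$ be the class of fully connected networks
\[
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0:\C^d\to\C
\]
of arbitrary depth. Here the $A_j$ are complex affine maps, all hidden layers have width $w$, and $\sigma$ acts in each coordinate. Let $\RN_{\sigma,w,m}$ be the class of residual networks which consist of an affine map $\C^d\to\C^w$, any number of blocks
\[
z\mapsto z+A\,\sigma(Wz+b),\qquad A\in\C^{w\times m},\quad W\in\C^{m\times w},\quad b\in\C^m,
\]
and an affine map $\C^w\to\C$. We call a class \emph{universal} if it has the same closure in $C^0(\overline D)$ as the polynomials, where $D\subseteq\C^d$ is non-empty, open and bounded. Since our classes are invariant under affine changes of the input, the choice of $D$ does not matter. Universality means that every polynomial is a locally uniform limit of networks on $\C^d$.

For $k\geq2$, let $\Sigma_k$ be the set of locally uniform limits on $\C$ of finite compositions of affine functions and powers $z^j$ with $j$ dividing $k$. Clearly $z^k\in\Sigma_k$. With $T(z)=2z^2-1$ we have
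\[
e^z=\lim_{j\to\infty}\Big(1+\frac z{2^j}\Big)^{2^j},\qquad \cos z=\lim_{j\to\infty}T^{\circ j}\Big(1-\frac{z^2}{2\cdot 4^j}\Big).
\]
Thus $\Sigma_2$ contains all quadratic polynomials, $\exp$, $\sin$, $\cos$, $\sinh$, $\cosh$ and $e^{-z^2}$.

\begin{theorem}\label{thm width}
Let $d\geq1$ and let $\sigma$ be an entire function which is not affine.
\begin{enumerate}
\item The classes $\F_{\sigma,d+1}$ and $\RN_{\sigma,d+1,1}$ are universal.
\item If $\sigma\in\Sigma_k$ for some $k$, then $\F_{\sigma,d}$ is not universal. Hence the minimal width is exactly $d+1$.
\end{enumerate}
\end{theorem}

The first claim is elementary. For polynomial activation, it lowers the pair $(w,m)=(d+2,4)$ of \cite[Theorem 1.3]{PW} to $(d+1,1)$. The second claim is our main result. It needs some hypothesis on $\sigma$, at least for $d=1$, since there are entire functions whose translates alone are dense \cite{Birkhoff}.

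If $\sigma'$ has no zeros, as for $\sigma=\exp$, then a network of width $d$ with invertible weights has no critical points and cannot approximate $z_1^2+\dots+z_d^2$ (compare \cite{KK} in the real case). For $z^2$ or $\sin$ this obstruction disappears, and thin networks are very expressive. For instance, the proof of the first claim shows that the closure of $\F_{z^2,d}$ contains $z_d^2+q(z_1,\dots,z_{d-1})$ for every polynomial $q$. Our second theorem identifies what they miss.

We call a polynomial $f$ on $\C^d$, $d\geq 2$, \emph{nonsingular} if neither its homogenization nor its leading homogeneous part has a critical point away from the origin. Then the closure $\X$ of $X=\{f=0\}$ in the projective space $\PP^d$ is smooth and transverse to the hyperplane at infinity.

\begin{theorem}\label{thm symmetry}
Let $d\geq2$ and $\sigma\in\Sigma_k$, and let $f$ be a nonsingular polynomial of degree $N\geq d+2$. If $f$ is a locally uniform limit of networks in $\F_{\sigma,d}$, then $\X$ has a holomorphic automorphism $\phi\neq\id$ with $\phi^k=\id$.
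\end{theorem}

The exception is necessary, since the highly symmetric polynomial $1+z_1^N+\dots+z_d^N$ belongs to $\F_{z^k,d}$ when $N$ is a power of $k$. However, almost every polynomial of degree $N\geq d+2$ is excluded. So is the explicit function
\begin{equation}\label{eq example}
\sum_{j=1}^d\big(z_j^N+j\,z_j^2\big),\qquad N\geq d+2\ \text{ odd},
\end{equation}
although it is a sum of functions of one variable (Example \ref{ex explicit}).

In two variables we can treat all polynomial activations and residual blocks of any size. The theorem of Park and Wojtowytsch shows that depth removes the difference between polynomial and non-polynomial activation when there is room to spare. At state dimension $d=2$, the difference persists at every depth.

\begin{theorem}\label{thm resnet}
Let $d=2$, $k\geq2$ and $N\geq k^2+2$.
\begin{enumerate}
\item Almost every polynomial of degree $N$ fails to be a locally uniform limit of functions $\ell\circ F_L\circ\dots\circ F_1$, where $L$ is arbitrary, $\ell:\C^2\to\C$ is affine, and the $F_j:\C^2\to\C^2$ are polynomial maps of degree at most $k$.
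\item For entire $\sigma$, the class $\bigcup_{m}\RN_{\sigma,2,m}$ is universal if and only if $\sigma$ is not a polynomial. The class $\F_{\sigma,2}$ is not universal for any polynomial $\sigma$.
\end{enumerate}
\end{theorem}

The idea behind the lower bounds is as follows. A level set of a polynomial network of width $d$ is a tower of branched covers of a hyperplane, with one storey for each layer. A general hypersurface is not such a tower. The algebraic prototype of this fact is Zariski's theorem that a general curve of genus greater than six cannot be parametrized by radicals \cite{Zariski}. Approximation is harder to rule out than exact representation. The degrees of the networks tend to infinity, so their level sets lie in no finite-dimensional family, and only a small part of each level set resembles $X$. We show that this part carries holomorphic forms of its own and survives the next layer. The main difficulty is to prevent small losses from adding up over arbitrarily many layers.

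The minimal width of real networks has been studied extensively \cite{HS,Johnson,KL,Cai,Hwang,RL,CW,ZZY}. In these works, lower bounds beyond the input and output dimensions require essentially monotone activation. The bound for arbitrary activation and scalar output in \cite{Cai,ZZY} is $w\geq d$. Geuchen, Jahn and Matt \cite{GJM} study narrow complex networks with continuous targets, for which holomorphic activations are never universal. Compositions of quadratic polynomials in one variable are known to produce all normalized univalent functions on the disc as limits \cite{CS}. We know of no earlier lower bound beyond $w\geq d$ for scalar holomorphic targets when $d\geq2$ and $\sigma$ has critical points.

Our methods have ancestors in complex geometry. Traces of holomorphic forms are a standard tool against covers of small degree \cite{BDELU}. Cutting off a holomorphic object, transplanting it and correcting it is a familiar technique, see e.g.\ \cite{DS}. Lemma \ref{lem gap} is in the spirit of the extension theorem of Kobayashi and Ochiai \cite{KO}, but with targets that vary without bound.

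\section{Proof of Theorem \ref{thm width}: The minimal width}

The first claim combines the register construction of \cite{KL} with the interpretation of a feedforward network as a time discretization \cite{DLJC}. The second claim is reduced to Theorem \ref{thm symmetry}.

\begin{proof}
{\bf First claim.} Let $w=d+1$. Call a map \emph{reachable} on a compact set $K\subseteq\C^w$ if, near $K$, it is a uniform limit of compositions of affine maps of $\C^w$ and the coordinatewise map $\sigma$. Compositions of reachable maps are reachable. Choose $z^*$ with $\sigma'(z^*)\sigma''(z^*)\neq0$. Then, locally uniformly in $u$,
\[
\sigma_h(u):=\frac{\sigma(z^*+hu)-\sigma(z^*)}{h\,\sigma'(z^*)}=u+c\,h\,u^2+O(h^2),\qquad c\neq0.
\]
We may use a different $h$ in each coordinate and let all but the first tend to zero. So applying $\sigma_h$ to $z_1$ alone is reachable. Iterating $\sigma_{t/(cj)}$ exactly $j$ times is a consistent one-step scheme for $u'=tu^2$ on $[0,1]$. As $j\to\infty$, the iterates converge to $m_t(u)=u/(1-tu)$, locally uniformly on $\{|tu|<1\}$.

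Now apply $m_t$ to $z_1$, add $a\in\C$ times the result to $z_w$, and apply $m_{-t}$ to the first coordinate. This shows that
\[
z\mapsto z+a\,m_t(z_1)\,e_w
\]
is reachable on every compact set on which $|tz_1|<1/2$. Composing such maps adds their increments. Since $m_t(z_1)=\sum_{j\geq0}t^jz_1^{j+1}$, difference quotients in $t$ allow us to add any polynomial in $z_1$ to $z_w$. The same holds with any linear form in $z_1,\dots,z_d$ in place of $z_1$, and powers of linear forms span all polynomials. Starting from $(z_1,\dots,z_d,0)$ and reading off $z_w$, we find that $\F_{\sigma,d+1}$ is universal.

Residual blocks with $m=1$ and $W=0$ give all translations. Hence residual networks realize $z\mapsto z+a\,\sigma_h(\ell(z))$ for every vector $a$ and linear form $\ell$, and in the limit $z\mapsto z+a\,\ell(z)$. Products of these maps include all invertible linear maps (compare \cite{ZZY}). Finally, $(z_1+s\,\sigma(z_1))/s\to\sigma(z_1)$ as $s\to\infty$. So $\F_{\sigma,w}$ lies in the closure of $\RN_{\sigma,w,1}$.

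{\bf Second claim.} Composition is continuous with respect to locally uniform convergence. We may therefore replace $\sigma$ by its approximants and perturb the weights. Every locally uniform limit of networks in $\F_{\sigma,d}$ is thus also a limit of functions
\begin{equation}\label{eq power network}
\ell\circ F_L\circ\dots\circ F_1,\qquad F_j=P_{k_j}\circ A_j,\qquad P_{k_j}(z)=\big(z_1^{k_j},\dots,z_d^{k_j}\big),
\end{equation}
where $k_j$ divides $k$, the $A_j$ are invertible affine maps, and $\ell$ is affine.

Let $d=1$, let $N>k$ be prime, and suppose that functions $f_\nu$ of this form converge to $z^N$. For large $\nu$, the component of $\{|f_\nu|<1\}$ which contains $\{|z|\leq1/2\}$ lies in $\{|z|<2\}$. By Rouch\'e's theorem, $f_\nu$ maps it properly onto the unit disc with degree $N$. This map factors into proper maps between components of the intermediate preimages of the disc, each of degree at most $k$. That is impossible for a prime $N>k$.

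Let $d\geq2$ and $N\geq d+2$. All automorphisms of a smooth hypersurface of degree $N$ in $\PP^d$ are linear, and a general such hypersurface has none except the identity \cite{MM,Poonen}. The claim now follows from Theorem \ref{thm symmetry}.
\end{proof}

\begin{example}\label{ex explicit}
Up to scaling and an additive constant, \eqref{eq example} is the dehomogenization of $Q_0+\eps Q_1$ for any $\eps\neq0$, where
\[
Q_0=\sum_{j=0}^dz_j^N,\qquad Q_1=z_0^{N-2}\sum_{j=1}^dj\,z_j^2.
\]
For small $\eps$ this polynomial is nonsingular, and we claim that it has no symmetry.

Otherwise, there are non-scalar matrices $A_\eps$ preserving $Q_0+\eps Q_1$ along a sequence $\eps\to0$. The projective linear group acts properly on smooth hypersurfaces of degree $N\geq3$ \cite[Proposition 4.2 and Corollary 2.5]{GIT}. So we may write $A_\eps=AB_\eps$ with $B_\eps\to I$ and $Q_0\circ A=Q_0$. The Hessian determinant of $Q_0$ shows that $A$ is a permutation matrix times a diagonal matrix of $N$-th roots of unity.

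Let $V$ be the span of the monomials of degree $N$ with all exponents at most $N-2$. It contains $Q_1$ and $Q_1\circ A$. The map $(B,Q)\mapsto(Q_0+Q)\circ B$ on $GL_{d+1}\times V$ has injective differential at $(I,0)$, so it is injective nearby. Hence $B_\eps=I$ and $Q_1\circ A=Q_1$. As $N\geq5$ is odd and the coefficients of $Q_1$ have distinct moduli, $A$ is scalar. This is a contradiction.
\end{example}

\section{Proof of Theorem \ref{thm symmetry}: The symmetry obstruction}

Throughout this section, $f$ is nonsingular of degree $N\geq d+2$. We write $n=d-1\geq1$ for the dimension of $X=\{f=0\}$, and $X_\infty=\X\setminus X$. The Fubini--Study form is $\FS=\ddb\log\sum|Z_i|^2$. Convergence of holomorphic objects on $X$ is always locally uniform.

\subsection{A primer on holomorphic forms}

For a connected projective manifold $Y$ of dimension $n$, let $H(Y)$ be the space of holomorphic $n$-forms. For forms of type $(n,0)$ we set
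\[
|\alpha|^2=i^{n^2}\alpha\wedge\bar\alpha,\qquad\langle\alpha,\beta\rangle=i^{n^2}\int_Y\alpha\wedge\bar\beta,\qquad\|\alpha\|^2=\int_Y|\alpha|^2.
\]
This agrees with the $L^2$-norm of every K\"ahler metric on $Y$. We use the following standard facts, see e.g.\ \cite{GH}.

\begin{enumerate}
\item A square integrable holomorphic $n$-form on the complement of a proper subvariety extends to $Y$. In particular, blow-ups change neither $H(Y)$ nor its norm.
\item Let $\pi:Y\to Y'$ be a finite surjective map of degree $\kappa$ and $\beta\in H(Y)$. The sum of the pullbacks of $\beta$ under the local inverses of $\pi$ is a form $\pi_*\beta\in H(Y')$, and $\|\pi^*\pi_*\beta\|\leq\kappa\|\beta\|$.
\item A smooth hypersurface $Y\subseteq\PP^d$ of degree $M$ is connected and has canonical bundle $\mathcal O(M-d-1)$. This bundle is ample if $\dim H(Y)\geq2$.
\item We have $H(\X)=\{P\,\Omega:\deg P\leq N-d-1\}$, where the Poincar\'e residue $\Omega$ of $dz/f$ has no zeros on $X$. In particular $\Omega,z_1\Omega,\dots,z_d\Omega\in H(\X)$, and a basis of $H(\X)$ embeds $\X$ into projective space.
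\end{enumerate}

\begin{definition}
A \emph{sequence of models} consists of connected projective $n$-manifolds $Y_\nu$ and holomorphic maps $g_\nu$ from open subsets of $X$ to $Y_\nu$, such that every compact $K\subseteq X$ lies in the domain of $g_\nu$ for large $\nu$.

The sequence is \emph{faithful} if there are rational maps $\zeta_\nu:Y_\nu\dashrightarrow\PP^d$ with the following property. For every compact $K\subseteq X$, the map $\zeta_\nu$ is holomorphic near $g_\nu(K)$ for large $\nu$, and $\zeta_\nu\circ g_\nu$ converges uniformly on $K$ to the inclusion $X\subseteq\C^d$.
\end{definition}

Since $z_i=z_i\Omega/\Omega$, taking quotients of forms gives a sufficient condition:
\begin{equation}\label{eq criterion}
\text{if every $\alpha\in H(\X)$ is a limit of forms $g_\nu^*\alpha_\nu$ with $\alpha_\nu\in H(Y_\nu)$, then $(g_\nu)$ is faithful.}
\end{equation}
The converse holds in a stronger form. The $\alpha_\nu$ can be chosen with almost no mass on the rest of $Y_\nu$, however complicated that rest may be.

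\begin{lemma}\label{lem concentration}
Let $(g_\nu)$ be faithful. On each relatively compact open subset of $X$, the map $g_\nu$ is an open embedding for large $\nu$. Moreover, there are linear maps $E_\nu:H(\X)\to H(Y_\nu)$ such that $g_\nu^*E_\nu\alpha\to\alpha$, $\|E_\nu\alpha\|\to\|\alpha\|$, and
\begin{equation}\label{eq tail}
\int_{Y_\nu\setminus g_\nu(K)}|E_\nu\alpha|^2\to\int_{X\setminus K}|\alpha|^2\qquad\text{for all compact }K\subseteq X.
\end{equation}
If $\beta_\nu\in H(Y_\nu)$ have bounded norms, then along a subsequence $g_\nu^*\beta_\nu\to\beta\in H(\X)$ and
\begin{equation}\label{eq pairing}
\langle\beta_\nu,E_\nu\alpha\rangle\to\langle\beta,\alpha\rangle\qquad\text{for all }\alpha\in H(\X).
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} The maps $\zeta_\nu\circ g_\nu$ converge to an embedding in $C^1_{\mathrm{loc}}$, which gives the first statement. By resolution of indeterminacy, we may assume that $\zeta_\nu$ is holomorphic on all of $Y_\nu$. This does not alter $Y_\nu$ where $\zeta_\nu$ was already defined. Add a small positive multiple of any K\"ahler form to $\zeta_\nu^*\FS$. If the multiples decrease fast enough, we obtain K\"ahler forms $\omega_\nu$ on $Y_\nu$ with $g_\nu^*\omega_\nu\to\FS|_X$ locally uniformly. We use $\omega_\nu$ and $\FS$ to define $L^2$-norms of general $n$-forms on $Y_\nu$ and $\X$.

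{\bf Step 2.} Fix $\alpha\in H(\X)$ and $\eps>0$. The closed form $\alpha$ restricts to zero on the $(n-1)$-dimensional manifold $X_\infty$. Hence $\alpha=d\theta$ on a tubular neighbourhood of $X_\infty$, for some smooth form $\theta$. As $X_\infty$ has real codimension two, there are logarithmic cut-off functions $\chi$ which equal $1$ near $X_\infty$, are supported arbitrarily close to it, and have arbitrarily small $W^{1,2}$-norm. For suitable $\chi$, the form
\[
\eta=\alpha-d(\chi\theta)
\]
is closed, has compact support in $X$, and satisfies $\|\eta-\alpha\|\leq\eps$. For large $\nu$, we transport it by $g_\nu$ and extend it by zero to a closed form $\eta_\nu$ on $Y_\nu$.

{\bf Step 3.} Write an $n$-form as $a=a'+a''$, where $a'$ is its component of type $(n,0)$, and set $I(a)=i^{n^2}\int a\wedge\bar a$. Then
\[
I(a)=\|a'\|^2+I(a''),\qquad|I(a'')|\leq\|a''\|^2.
\]
Since $\|\eta''\|\leq\eps$, we have $\|\eta_\nu''\|\leq2\eps$ for large $\nu$. Let $h$ be the harmonic projection of $\eta_\nu$. On a K\"ahler manifold, this orthogonal projection respects types. So $h'$ is the projection of $\eta_\nu'$ and is holomorphic, and $\|h''\|\leq2\eps$. As $h$ and $\eta_\nu$ are cohomologous, $I(h)=I(\eta_\nu)$. Therefore
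\[
\|\eta_\nu'-h'\|^2=\|\eta_\nu'\|^2-\|h'\|^2=I(h'')-I(\eta_\nu'')\leq8\eps^2.
\]
Consequently $\big|\|h'\|-\|\alpha\|\big|\leq4\eps$, and $\|g_\nu^*h'-\alpha\|_{L^2(K)}\leq4\eps$ for any given compact $K$ and large $\nu$. A diagonal argument yields $\alpha_\nu\in H(Y_\nu)$ with $\|\alpha_\nu\|\to\|\alpha\|$ and $g_\nu^*\alpha_\nu\to\alpha$ in $L^2_{\mathrm{loc}}$, hence locally uniformly.

{\bf Step 4.} Define $E_\nu\alpha=\alpha_\nu$ on a basis and extend linearly. For basis elements, \eqref{eq tail} follows by subtracting the integral over $g_\nu(K)$. If $\|\beta_\nu\|\leq C$, then $\int_K|g_\nu^*\beta_\nu|^2\leq C^2$ for large $\nu$ by injectivity. A subsequence thus converges to a square integrable holomorphic form $\beta$, which extends to $\X$. For basis elements $\alpha$, we obtain \eqref{eq pairing} from \eqref{eq tail} and the Cauchy--Schwarz inequality by letting $K$ exhaust $X$. By linearity it holds for all $\alpha$. The choice $\beta_\nu=E_\nu\alpha$ gives $\|E_\nu\alpha\|\to\|\alpha\|$, and then \eqref{eq tail}, for all $\alpha$.
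\end{proof}

\subsection{Following a level set through the layers}

Faithfulness is a property of sequences, so we cannot propagate it by induction through an unbounded number of layers. We need a test which applies to a single map. Fix an orthonormal basis $\alpha^0,\dots,\alpha^p$ of $H(\X)$ and a coordinate ball $U\Subset X$. Given $\eps_0>0$, call a map $g$ into $Y$ \emph{good} if it is defined on $U$ and there are $\beta^0,\dots,\beta^p\in H(Y)$ with
\begin{equation}\label{eq good}
\|\beta^i\|\leq2,\qquad\sup_U\left|\frac{g^*\beta^i-\alpha^i}{\Omega}\right|\leq\eps_0\qquad(0\leq i\leq p).
\end{equation}
By Lemma \ref{lem concentration}, the members of a faithful sequence are eventually good. Conversely, a fixed accuracy on one small ball improves itself to arbitrary accuracy on all compact sets.

\begin{lemma}\label{lem gap}
There is $\eps_0>0$, depending only on $X$, $U$ and the basis, such that the following holds. Forms which satisfy \eqref{eq good} are linearly independent, and every sequence of good models in which the $Y_\nu$ are smooth hypersurfaces of $\PP^d$ has a faithful subsequence.
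\end{lemma}

The proof is given in Appendix \ref{app gap}. We fix this $\eps_0$. The lemma reduces the study of a network of any depth to that of a single layer.

\begin{lemma}\label{lem layer}
Suppose that $f$ is the locally uniform limit of functions $f_\nu=\ell_\nu\circ F_{\nu,L_\nu}\circ\dots\circ F_{\nu,1}$. Here $\ell_\nu$ is affine, and each $F_{\nu,j}$ is a non-constant polynomial map which extends to a holomorphic self-map of $\PP^d$. After passing to a subsequence, there are
\begin{enumerate}
\item layers $\pi_\nu\in\{F_{\nu,1},\dots,F_{\nu,L_\nu}\}$ and smooth hypersurfaces $Y_\nu'$ and $Y_\nu=\pi_\nu^{-1}(Y_\nu')$ in $\PP^d$, and
\item a faithful sequence $(g_\nu)$ with values in $Y_\nu$,
\end{enumerate}
such that no subsequence of the models $\pi_\nu\circ g_\nu$, with values in $Y'_\nu$, is faithful.
\end{lemma}

\begin{proof}
Let $Y_{\nu,L_\nu}\subseteq\PP^d$ be the hyperplane defined by $\ell_\nu$, and put $Y_{\nu,j-1}=F_{\nu,j}^{-1}(Y_{\nu,j})$. After an arbitrarily small perturbation of $\ell_\nu$, all these hypersurfaces are smooth by Bertini's theorem.

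Since $df\neq0$ on $X$, the Nullstellensatz provides a polynomial vector field $\xi$ with $df(\xi)=1$ on $X$. Consider the equation $f_\nu(x+s\,\xi(x))=0$ for $x$ in a given compact subset of $X$. For large $\nu$, it has a unique small solution $s=s_\nu(x)$ by Rouch\'e's theorem. This solution is holomorphic in $x$ and tends to zero. On a suitable exhaustion of $X$, the maps
\[
g_{\nu,0}(x)=x+s_\nu(x)\,\xi(x)\in Y_{\nu,0}
\]
therefore form a faithful sequence, with $\zeta_\nu$ the inclusion. Put $g_{\nu,j}=F_{\nu,j}\circ g_{\nu,j-1}$. All these maps have the same domain as $g_{\nu,0}$.

For large $\nu$, the map $g_{\nu,0}$ is good. The map $g_{\nu,L_\nu}$ is not, since a hyperplane has no non-zero holomorphic $n$-form. Let $j_\nu$ be the largest good index, and set $g_\nu=g_{\nu,j_\nu}$ and $\pi_\nu=F_{\nu,j_\nu+1}$. By Lemma \ref{lem gap}, a subsequence of $(g_\nu)$ is faithful. None of the maps $\pi_\nu\circ g_\nu$ is good, so they have no faithful subsequence.
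\end{proof}

\subsection{Layers with power activation}

A layer of \eqref{eq power network} is the quotient map of a finite group. We show that if $\X$ has no symmetry of its own, then the group moves the model of $X$ off itself entirely.

\begin{lemma}\label{lem disjoint}
Assume that $\X$ has no automorphism $\phi\neq\id$ with $\phi^k=\id$. Let $(g_\nu)$ be faithful, and let $\tau_\nu\neq\id$ be automorphisms of $Y_\nu$ with $\tau_\nu^k=\id$. Then for every compact $K\subseteq X$, the sets $\tau_\nu(g_\nu(K))$ and $g_\nu(K)$ are disjoint for large $\nu$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Suppose not. Along a subsequence, $\tau_\nu g_\nu(x_\nu)=g_\nu(y_\nu)$ with $x_\nu\to x$ and $y_\nu\to y$ in $X$. Automorphisms preserve the norm of $H(Y_\nu)$. By Lemma \ref{lem concentration}, we may thus assume that
\[
g_\nu^*\tau_\nu^*E_\nu\alpha\to S\alpha,\qquad g_\nu^*(\tau_\nu^{-1})^*E_\nu\alpha\to S'\alpha
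\]
for linear operators $S,S'$ on $H(\X)$. The germ $\phi_\nu=g_\nu^{-1}\tau_\nu g_\nu$ which sends $x_\nu$ to $y_\nu$ satisfies
\begin{equation}\label{eq intertwine}
\phi_\nu^*\big(g_\nu^*E_\nu\alpha\big)=g_\nu^*\tau_\nu^*E_\nu\alpha.
\end{equation}
Let $J_\nu=(\phi_\nu^*\Omega/\Omega)(x_\nu)$. With $\alpha=\Omega$ we obtain $J_\nu\to(S\Omega/\Omega)(x)$. In the same way, $1/J_\nu\to(S'\Omega/\Omega)(y)$. Both limits are finite, so $S\Omega(x)\neq0$.

{\bf Step 2.} We show that the $\phi_\nu$ converge on a fixed neighbourhood of $x$. We may take $\zeta_\nu=(E_\nu(z_i\Omega)/E_\nu\Omega)_{i=1}^d$. By Step 1,
\[
\zeta_\nu\circ\tau_\nu\circ g_\nu\to\phi:=\big(S(z_i\Omega)/S\Omega\big)_{i=1}^d
\]
uniformly on a connected neighbourhood $V$ of $x$, and $\phi(x)=y$. Shrink $V$ so that $|\phi-y|<1/2$ on $V$, and let $B=\{z\in X:|z-y|<1\}$. For large $\nu$, we have $|\zeta_\nu-y|>3/4$ on the boundary of the open set $g_\nu(B)$. The connected set $\tau_\nu g_\nu(V)$ meets $g_\nu(B)$ and avoids its boundary, so it is contained in $g_\nu(B)$. Thus $\phi_\nu:V\to B$ is defined and converges to $\phi$. By \eqref{eq intertwine}, $\phi^*\alpha=S\alpha$ on $V$ for all $\alpha\in H(\X)$.

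{\bf Step 3.} Since $\phi$ is locally biholomorphic at $x$, the operator $S$ is injective, hence invertible. Embed $\X$ into projective space by $H(\X)$. The projective transformation dual to $S$ agrees with $\phi$ on $V$, so it preserves the irreducible variety $\X$. Therefore $\phi$ extends to an automorphism of $\X$, and $S=\phi^*$ is unitary. By \eqref{eq pairing}, $\langle\tau_\nu^*E_\nu\alpha,E_\nu S\alpha\rangle\to\|S\alpha\|^2=\|\alpha\|^2$. It follows that
\[
\|\tau_\nu^*E_\nu\alpha-E_\nu S\alpha\|\to0.
\]
Applying this $k$ times gives $S^k=\id$. So $\phi^k=\id$, and by assumption $\phi=\id$.

{\bf Step 4.} On a small coordinate ball around $x$, the iterates $\phi_\nu,\dots,\phi_\nu^k$ are now defined and converge to the identity, and $\phi_\nu^k=\id$. The average $a_\nu=\frac1k\sum_{j=0}^{k-1}\phi_\nu^j$ is injective on a smaller ball for large $\nu$, and it satisfies $a_\nu\circ\phi_\nu=a_\nu$. Hence $\phi_\nu=\id$ near $x$. By the identity theorem $\tau_\nu=\id$, a contradiction.
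\end{proof}

\begin{proof}[Proof of Theorem \ref{thm symmetry}]
Suppose that $\X$ has no automorphism as in the theorem, and that $f$ is a limit of functions \eqref{eq power network}. Their layers extend holomorphically to $\PP^d$, so Lemma \ref{lem layer} applies. The fibres of $P_{k_j}$ in $\PP^d$ are the orbits of $(\Z/k_j\Z)^d$, acting by roots of unity. Hence $\pi_\nu:Y_\nu\to Y_\nu'$ is the quotient by a group $G_\nu\subseteq\operatorname{Aut}(Y_\nu)$ with at most $k^d$ elements, each of which satisfies $\tau^k=\id$.

Let $\tau_\nu\in G_\nu\setminus\{\id\}$, and let $K\subseteq K'\subseteq X$ be compact. Lemma \ref{lem disjoint} and \eqref{eq tail} give
\[
\limsup_{\nu\to\infty}\int_K|g_\nu^*\tau_\nu^*E_\nu\alpha|^2\leq\lim_{\nu\to\infty}\int_{Y_\nu\setminus g_\nu(K')}|E_\nu\alpha|^2=\int_{X\setminus K'}|\alpha|^2.
\]
Since $K'$ is arbitrary, $g_\nu^*\tau_\nu^*E_\nu\alpha\to0$. The orders of the groups are bounded, so
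\[
(\pi_\nu\circ g_\nu)^*\big(\pi_{\nu*}E_\nu\alpha\big)=\sum_{\tau\in G_\nu}g_\nu^*\tau^*E_\nu\alpha\to\alpha\qquad\text{for all }\alpha\in H(\X).
\]
By \eqref{eq criterion}, the sequence $(\pi_\nu\circ g_\nu)$ is faithful. This contradicts Lemma \ref{lem layer}.
\end{proof}

\section{Proof of Theorem \ref{thm resnet}: Deep residual networks in two variables}

For $d=2$, the level sets are curves, and we can replace the group $G_\nu$ by a correspondence. We need two classical facts.

\begin{theorem*}[Plane curves]
On a smooth plane curve of degree $N\geq2$, every non-constant meromorphic function has degree at least $N-1$ \cite{Namba}. For $N\geq3$ and all curves outside a countable union of proper subvarieties of the parameter space, every endomorphism of the Jacobian is multiplication by an integer \cite{Beauville,CvdG}.
\end{theorem*}

\begin{proof}
{\bf First claim.} Let $f$ be nonsingular of degree $N\geq k^2+2$, and assume that the Jacobian of $\X$ has endomorphism ring $\Z$. This holds for almost every $f$. Suppose that $f$ is a limit of compositions as in the theorem. After a perturbation, the two components of each layer have degree exactly $k$ and coprime leading forms. The layers then extend to self-maps of $\PP^2$ of topological degree $\kappa=k^2$. Take $g_\nu$ and $\pi_\nu:Y_\nu\to Y_\nu'$ from Lemma \ref{lem layer}, and let
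\[
\Gamma_\nu=\{(y,y')\in Y_\nu\times Y_\nu:\pi_\nu(y)=\pi_\nu(y')\},\qquad Z_\nu=(g_\nu\times g_\nu)^{-1}(\Gamma_\nu).
\]
We denote the projections to the two factors by $p_1,p_2$.

For compact $K\subseteq X$ and large $\nu$, both projections are at most $\kappa$-to-one on $Z_\nu\cap(K\times K)$. So this set has area at most $2\kappa\int_X\FS$. We apply Bishop's compactness and extension theorems \cite{Bishop,Chirka}. A subsequence of the $Z_\nu$ converges, as currents, to an effective analytic $1$-cycle $Z$ in $X\times X$ of finite area, and $Z$ extends to an algebraic cycle in $\X\times\X$. It contains the diagonal. It has degree at most $\kappa$ over the first factor, since $\int_Zp_1^*\FS\leq\kappa\int_X\FS$.

The forms $\pi_\nu^*\pi_{\nu*}E_\nu\alpha$ have bounded norms. By Lemma \ref{lem concentration}, we may assume that their pullbacks under $g_\nu$ converge to $T\alpha$, for a linear operator $T$ on $H(\X)$. For $\gamma\in H(\X)$, \eqref{eq pairing} gives
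\[
\langle T\alpha,\gamma\rangle=\lim_{\nu\to\infty}\,i\int_{\Gamma_\nu}p_2^*E_\nu\alpha\wedge\overline{p_1^*E_\nu\gamma}=i\int_Zp_2^*\alpha\wedge\overline{p_1^*\gamma}.
\]
To justify the second equality, insert a cut-off function on $X\times X$ which equals $1$ on $K\times K$. The truncated integrals converge because the currents do. By the Cauchy--Schwarz inequality and \eqref{eq tail}, the remainders are asymptotically at most
\[
\kappa\big(\|\alpha\|\,\|\gamma\|_{L^2(X\setminus K)}+\|\gamma\|\,\|\alpha\|_{L^2(X\setminus K)}\big),
\]
which is small for large $K$.

Discard the components of $Z$ of the form $\{x\}\times\X$, which do not contribute to the integral. Then $Z(x)=p_{2*}p_1^*(x)$ is an effective divisor of degree at most $\kappa$ which contains $x$. The formula above identifies $T$ with the action on $1$-forms of the endomorphism of the Jacobian induced by $x\mapsto Z(x)$. Hence $T=\lambda\,\id$ with $\lambda\in\Z$.

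If $\lambda=0$, all divisors $Z(x)$ are linearly equivalent by Abel's theorem. They are not all equal, so $\X$ has a non-constant meromorphic function of degree at most $\kappa<N-1$. This is impossible. Thus $\lambda\neq0$, and
\[
(\pi_\nu\circ g_\nu)^*\big(\lambda^{-1}\pi_{\nu*}E_\nu\alpha\big)\to\alpha\qquad\text{for all }\alpha\in H(\X).
\]
By \eqref{eq criterion}, this contradicts Lemma \ref{lem layer}.

{\bf Second claim.} If $\sigma$ is a polynomial of degree at most $k$, then all fully connected layers and all residual blocks are polynomial maps of degree at most $k$. So the first claim applies. If $\sigma$ is not a polynomial, a single wide block produces $z_1$ plus an arbitrary shallow network. These functions are universal by \cite[Theorem 1.1]{PW}.
\end{proof}

\section{Conclusion and Further Directions}

Holomorphic networks with the usual entire activations need the extra neuron, and one extra neuron suffices. The threshold $d+1$ is the same as for real ReLU networks, but it comes from the complex structure of a single level set. Several questions remain open.

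\begin{enumerate}
\item For $d\geq3$, our lower bound does not cover general polynomial activations such as $z^3-3z$, nor wide residual blocks. Lemma \ref{lem layer} applies to them. What is missing is a volume bound for the correspondences $Z_\nu$, which in dimension $n\geq2$ does not follow from the degrees of the two projections.
\item For $d\geq2$, we do not know whether some entire function outside the classes $\Sigma_k$ makes $\F_{\sigma,d}$ universal.
\item The proofs use compactness. They give no explicit lower bound for the approximation error, and they do not apply to targets of degree at most $d+1$.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem gap}}\label{app gap}

We use three classical results. Their constants depend only on the dimension, which makes the argument independent of the degree of $Y_\nu$.

\begin{theorem*}
Let $Y$ be a connected projective $n$-manifold with ample canonical bundle.
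\begin{enumerate}
\item \textup{(Aubin, Yau \cite{Aubin,Yau})} There is a K\"ahler form $\omega$ with $\operatorname{Ric}\omega=-\omega$. Equivalently, the volume form $\mu=\omega^n$ satisfies $\ddb\log\mu=\omega$ in local coordinates.
\item \textup{(Schwarz lemma for volume forms \cite{Chern})} Every holomorphic map $h$ from the unit polydisc in $\C^n$ to $Y$ satisfies $h^*\mu\leq C_n\,dV$ at the origin, where $dV$ is Lebesgue measure.
\item \textup{(Harnack inequality of Li and Yau \cite{LY})} Every positive solution $u_t$ of the heat equation on $(Y,\omega)$ satisfies $u_1(y)\leq C_n\,e^{C_n\dist(y,y')^2}\,u_2(y')$ for all $y,y'\in Y$.
\end{enumerate}
\end{theorem*}

\begin{proof}[Proof of Lemma \ref{lem gap}]
Let $U'\Subset U$ be a smaller concentric ball. The map $[\alpha^0:\dots:\alpha^p]$ is an embedding. By Cauchy's estimates, there are thus $\eps_0,c>0$ with the following property. If holomorphic forms $\gamma^i$ satisfy $|(\gamma^i-\alpha^i)/\Omega|\leq\eps_0$ on $U$, then they are linearly independent, the map $[\gamma]=[\gamma^0:\dots:\gamma^p]$ is injective on $U'$, and
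\begin{equation}\label{eq nondegenerate}
\sum_i|\gamma^i|^2\geq c\,dV,\qquad\big([\gamma]^*\FS\big)^n\geq c\,dV\qquad\text{on }U'.
\end{equation}

Let $(g_\nu)$ be a sequence of good models as in the lemma, with forms $\beta^i_\nu$. Then $g_\nu$ is injective on $U'$. Moreover $\dim H(Y_\nu)\geq p+1\geq2$, so $Y_\nu$ has ample canonical bundle. Let $\omega_\nu$ and $\mu_\nu$ be its K\"ahler--Einstein form and volume form. As $X$ is connected, we may assume that the domains of the $g_\nu$ are connected. Below, $c$ and $C$ denote positive constants independent of $\nu$, and we pass to subsequences without changing notation.

{\bf Step 1: The volume does not collapse.} The smooth function $u=\sum_i|\beta_\nu^i|^2/\mu_\nu$ on $Y_\nu$ satisfies $\int u\,\mu_\nu\leq4(p+1)$. On the dense set $\{u>0\}$ we have
\begin{equation}\label{eq quasi psh}
\tilde\omega:=\omega_\nu+\ddb\log u=[\beta_\nu]^*\FS\geq0.
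\end{equation}
Let $s>0$ be a regular value of $u$. The difference $\tilde\omega^n-\omega_\nu^n$ is the product of $\ddb\log u$ and the closed positive form $\sum_j\tilde\omega^j\wedge\omega_\nu^{n-1-j}$. Since $\log u$ decreases outwards across the boundary of $\{u>s\}$, Stokes' theorem gives the comparison inequality
\[
\int_{\{u>s\}}\tilde\omega^n\leq\int_{\{u>s\}}\mu_\nu\leq\frac{4(p+1)}s.
\]
By \eqref{eq nondegenerate} and injectivity, the set $\{x\in U':u(g_\nu(x))>s\}$ has measure at most $C/s$. Take $s$ large and use the first inequality in \eqref{eq nondegenerate}. We find that
\begin{equation}\label{eq lower volume}
g_\nu^*\mu_\nu\geq c\,dV\quad\text{on a subset of $U'$ with at least half its measure.}
\end{equation}

{\bf Step 2: The energy is bounded.} The function $v_\nu=\log(g_\nu^*\mu_\nu/|\Omega|^2)$ is plurisubharmonic, and $\ddb v_\nu\geq g_\nu^*\omega_\nu$ by the K\"ahler--Einstein equation. By the Schwarz lemma, the $v_\nu$ are locally uniformly bounded above. By \eqref{eq lower volume}, no subsequence tends to $-\infty$ uniformly on $U'$. So they converge in $L^1_{\mathrm{loc}}(X)$ and almost everywhere to a plurisubharmonic function $v$ \cite[Theorem 3.2.12]{Hormander}. The energy density $|dg_\nu|^2$ is a constant multiple of the trace of $g_\nu^*\omega_\nu$. For compact $K$, the quantity $\limsup_\nu\int_K|dg_\nu|^2$ is therefore at most a constant times the mass of $\ddb v$ on $K$.

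This mass remains finite at infinity. Around a point of $X_\infty$, choose coordinates $(t,t')\in\C\times\C^{n-1}$ on the polydisc of radius $4$ in which $X_\infty=\{t=0\}$. For $t\neq0$, write $e^v|\Omega|^2=e^{\tilde v}dV$. The difference $\tilde v-v$ is pluriharmonic. Apply the Schwarz lemma to $g_\nu$ on polydiscs with radii $(|t|/4,1/2,\dots,1/2)$ and pass to the limit. On the polydisc of radius $3$, this gives
\begin{equation}\label{eq upper volume}
\tilde v\leq C-2\log|t|.
\end{equation}
Hence $\tilde v+2\log|t|$ extends plurisubharmonically across $\{t=0\}$. In particular, $\ddb v$ has finite mass on $\Delta^*=\{0<|t|\leq2,\ |t'|_\infty\leq2\}$.

{\bf Step 3: Distances grow slowly.} Integrating along segments in the ball $U'$, we obtain
\[
\int_{U'}\int_{U'}\dist\big(g_\nu(x),g_\nu(x')\big)\,dV\,dV\leq C\int_{U'}|dg_\nu|\,dV\leq C.
\]
So there are points $y_\nu\in Y_\nu$ for which $\rho_\nu=\dist(g_\nu(\cdot),y_\nu)$ is bounded in $L^1(U')$. By Markov's inequality, \eqref{eq lower volume} and injectivity on $U'$, there is a radius $r_0$ independent of $\nu$ with
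\begin{equation}\label{eq ball}
\mu_\nu\big(B(y_\nu,r_0)\big)\geq c.
\end{equation}

We have $|\nabla\rho_\nu|\leq|dg_\nu|$. Step 2 and the Poincar\'e inequality show that $\rho_\nu$ is bounded in $W^{1,2}_{\mathrm{loc}}(X)$. It thus converges weakly and almost everywhere to a function $\rho$, and $\nabla\rho\in L^2(\Delta^*)$ in each chart as above. Let $M(r)$ be the $L^2$-norm of $(\vartheta,t')\mapsto\rho(re^{i\vartheta},t')$ on $[0,2\pi]\times\{|t'|_\infty\leq2\}$. Radial integration and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq distance}
M(r)\leq M(1)+\sqrt{\log(1/r)}\;\|\nabla\rho\|_{L^2(\Delta^*)}\qquad(0<r<1).
\end{equation}

{\bf Step 4: The forms converge on all of $X$.} Taking the trace in \eqref{eq quasi psh} gives $\Delta\log u\geq-C$ on $\{u>0\}$, and therefore $\Delta u\geq-Cu$ on $Y_\nu$. Let $u_t$ solve the heat equation with initial value $u$. Then $u\leq e^Cu_1$ by the maximum principle, and $\int u_2\,\mu_\nu\leq4(p+1)$. We average the Harnack inequality over $y'\in B(y_\nu,r_0)$ and use \eqref{eq ball} to find
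\[
u(y)\leq C\,e^{C\dist(y,y_\nu)^2}\qquad\text{for all }y\in Y_\nu.
\]
After pulling back by $g_\nu$, this implies
\begin{equation}\label{eq form bound}
\log\left|\frac{g_\nu^*\beta_\nu^i}{\Omega}\right|^2\leq v_\nu+C+C\rho_\nu^2.
\end{equation}
The right hand side is bounded in $L^1_{\mathrm{loc}}(X)$, and the left hand side is plurisubharmonic. By the sub-mean value inequality, the forms $g_\nu^*\beta_\nu^i$ are locally uniformly bounded. They converge to holomorphic forms $\gamma^i$ on $X$, which are again $\eps_0$-close to the $\alpha^i$ on $U$.

{\bf Step 5: The limits are rational.} In a chart as in Step 2, write $\gamma^i=b^i\,dt\wedge dt'$. From \eqref{eq form bound} and \eqref{eq upper volume} we get
\[
\log|b^i|^2\leq C-2\log|t|+C\rho^2\qquad\text{almost everywhere}.
\]
Let $0<|t|<1/2$ and $|t'|_\infty<1$. By \eqref{eq distance}, the mean of $\rho^2$ over the polydisc around $(t,t')$ with radii $(|t|/2,1,\dots,1)$ is at most $C\log(1/|t|)$. The sub-mean value inequality gives $|b^i(t,t')|\leq|t|^{-C}$. Thus $\gamma^i$ is meromorphic on $\X$, and hence rational.

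{\bf Step 6: The limits have no poles.} The rational map $[\gamma]$ is an immersion on $U'$. So there are an integer $q$ and a non-empty Zariski open set $X^\circ\subseteq X$ on which the $\gamma^i$ have no common zero and $[\gamma]$ is an immersion with at most $q$ points in each fibre.

Let $K\subseteq X^\circ$ be compact. We claim that $g_\nu$ is at most $q$-to-one on $K$ for large $\nu$. Otherwise, for infinitely many $\nu$, some fibre of $[\beta_\nu]\circ g_\nu$ contains $q+1$ distinct points of $K$. These maps converge to the immersion $[\gamma]$ in $C^1$ near $K$, so the points stay a definite distance apart. They accumulate at $q+1$ distinct points of one fibre of $[\gamma]$, which is impossible. Therefore
\[
\int_K|\gamma^i|^2=\lim_{\nu\to\infty}\int_K|g_\nu^*\beta_\nu^i|^2\leq q\,\sup_\nu\|\beta_\nu^i\|^2\leq4q.
\]
As $K$ is arbitrary, $\gamma^i$ is square integrable and belongs to $H(\X)$. The $p+1$ forms $\gamma^i$ are linearly independent, so they are a basis. Hence every $\alpha\in H(\X)$ is the limit of the pullbacks of a fixed linear combination of the $\beta_\nu^i$. By \eqref{eq criterion}, our subsequence is faithful.
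\end{proof}

\end{document}
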